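# A short convergence proof and a counterexample for an extragradient method for equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short convergence analysis of the extragradient-like method of Hieu, Muu, Quy and Duong for pseudomonotone equilibrium problems with a Lipschitz-type condition in a 2-uniformly convex and uniformly smooth Banach space. Their main theorem asserts weak convergence in every such space. In that generality it is false: we construct a problem in $L^{4/3}[0,1]$ which satisfies all of its hypotheses and whose iterates have no weak limit. Under the original hypotheses, we prove that the iterates are bounded and that all their weak cluster points are solutions. Weak convergence follows if, in addition, the solution is unique or the space has a weakly sequentially continuous duality mapping for some gauge, as Hilbert spaces and $\ell^p$, $1<p\le 2$, do. The proof uses one inequality twice, needs no subdifferential calculus, and raises the constant in the stepsize bound from $\sqrt2-1$ to $1/2$.

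**Keywords** Equilibrium problem · Extragradient method · Duality mapping · Weak convergence · Counterexample

**Mathematics Subject Classification** 90C33 · 47J20 · 47J25

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. We consider the *equilibrium problem*

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C, \tag{EP}$$

and write $EP(f,C)$ for its solution set. Convex minimization problems and variational inequalities are special cases.

Popov [16] introduced an extragradient method that evaluates the operator once per iteration. Lyashko and Semenov [12] adapted it to problem (EP) in Hilbert spaces, and Semenov [17] studied a version with Bregman distances for variational inequalities. Hieu, Muu, Quy and Duong [8] carried the method to problem (EP) in 2-uniformly convex and uniformly smooth spaces. Their main result [8, Theorem 3.1] states that, under Condition A below, the iterates converge weakly to a solution whenever the stepsizes stay in a compact subinterval of $(0,(\sqrt2-1)\alpha/L)$. Here $L$ is the Lipschitz-type constant of $f$, and $\alpha$ is the convexity constant of $E$.

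**That statement cannot be proved as printed, because it is false.** With $\phi$ the Lyapunov functional of $E$, the argument in [8] shows that $\phi(x^*,x_n)$ converges for each solution $x^*$. After equation (21) of that paper, it uses the convergence of $\phi(x_n,x^*)$ instead, and $\phi$ is not symmetric. Theorem 5.1 below shows that the conclusion itself fails in $L^{4/3}[0,1]$.

We therefore prove a corrected theorem. Boundedness of the iterates and optimality of their weak cluster points need no new hypothesis. For convergence of the whole sequence we assume either uniqueness of the solution or weak sequential continuity of a duality mapping. The latter kind of assumption is familiar from the proximal point method [11].

The closest earlier proofs known to us are of two kinds. The proof in [8] and the Popov–Semenov proof, as recently presented by Orabona [15], split a cross term by triangle and Young inequalities. They then balance three squared distances in an energy that depends on the stepsize and on $L$. This gives the constants $\sqrt2-1$ and $1/3$, respectively. For finite-dimensional variational inequalities, the constant $1/2$ is known from Hsieh et al. [9]; see also [1, Lemma B.1] for Bregman distances. That approach uses a separate Lipschitz estimate for the proximal mapping (cf. [13]) and keeps track of differences of operator values, which a general bifunction does not provide.

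Our simplification is that the required Lipschitz estimate is already contained in the basic one-step inequality: it is the case $y=y_n$. Substituting it back into the same inequality shows that

$$\phi(x^*,x_n)+\phi(x_n,y_{n-1})$$

is nonincreasing. This energy contains no parameter, so there are no weights to choose, and one lemma serves all three stepsize rules of [8]. Normal cones, the subdifferential sum rule and the qualification condition of [8] are not needed.

Sect. 2 collects the notation and assumptions. Sect. 3 contains the main proof, and Sect. 4 applies it to the two other stepsize rules. The counterexample is built in Sect. 5, which the convergence proofs do not use. Sect. 6 concludes.

## 2 Preliminaries

From now on, $E$ is 2-uniformly convex and uniformly smooth, hence reflexive and strictly convex. The *normalized duality mapping* $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and the *Lyapunov functional* is

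$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

A *weak cluster point* of a sequence means the weak limit of a subsequence.

We use two standard facts about $E$. First, $\|\cdot\|^2$ is differentiable with derivative $2J$, and $J$ is uniformly continuous on bounded sets [4]. Hence $\phi$ is uniformly continuous on bounded sets. Second [18], there is $\alpha>0$ such that

$$\phi(x,y)\ge\alpha\|x-y\|^2,\qquad \forall x,y\in E. \tag{1}$$

This inequality defines the constant $\alpha$ in the stepsize rule of [8].

For $\lambda>0$ and a convex function $g:C\to\mathbb R$ that is subdifferentiable on $C$, put

$$\operatorname{prox}^\phi_{\lambda g}(x)=\arg\min\{\lambda g(y)+\tfrac12\phi(y,x):y\in C\}.$$

The objective is lower semicontinuous, coercive and strictly convex, so it has exactly one minimizer. The next lemma is the three-point inequality of Chen and Teboulle [3]. We include a proof.

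**Lemma 2.1** *If $z=\operatorname{prox}^\phi_{\lambda g}(x)$, then*

$$\phi(y,z)+\phi(z,x)\le\phi(y,x)+2\lambda\big(g(y)-g(z)\big),\qquad\forall y\in C.$$

**Proof** The function $G=2\lambda g+\phi(\cdot,x)-\phi(\cdot,z)$ is convex, since $\phi(\cdot,x)-\phi(\cdot,z)$ is affine. Let $z_t=z+t(y-z)$ with $0<t\le1$. Convexity of $G$, minimality of $z$ and differentiability of $\|\cdot\|^2$ give, in turn,

$$t\big(G(y)-G(z)\big)\ge G(z_t)-G(z)\ge-\phi(z_t,z)=o(t).$$

Dividing by $t$ and letting $t\to0$ yields $G(y)\ge G(z)$, which is the claim. $\square$

**Condition A.** The hypotheses on $f$ are those of [8]:

- (A1) $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$;
- (A2) for some $L>0$ and all $x,y,z\in C$, $\;f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\|y-z\|$;
- (A3) each $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$;
- (A4) each $f(x,\cdot)$ is convex and subdifferentiable on $C$;
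- (A5) $EP(f,C)\neq\emptyset$.

**Remark 2.1** The weak topology in (A3) is the one specified in [8, Remark 3.8]. That paper also assumes (A0): either $C$ has an interior point, or each $f(x,\cdot)$ is continuous at some point of $C$. We never use (A0), and our counterexample satisfies it.

## 3 The extragradient-like algorithm with prior constant

We study Algorithm 3.1 of [8] with a larger range of stepsizes.

**Algorithm 3.1**

**Initialization:** Take $x_0,y_0\in C$ and stepsizes with $0<\lambda_*\le\lambda_n\le\lambda^*<\dfrac{\alpha}{2L}$.

**Iterative steps:** For $n\ge0$, set

$$x_{n+1}=\operatorname{prox}^\phi_{\lambda_nf(y_n,\cdot)}(x_n),\qquad y_{n+1}=\operatorname{prox}^\phi_{\lambda_{n+1}f(y_n,\cdot)}(x_{n+1}). \tag{2}$$

In [8] the method stops when $x_{n+1}=y_n=x_n$, in which case $x_n$ is a solution by Lemma 2.1. We let it run indefinitely. For $n\ge1$ and $y\in C$, write

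$$\begin{aligned}
d_n&=\|y_n-y_{n-1}\|,\\
\Delta_n&=f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)-f(y_n,x_{n+1}),\\
\Phi_n(y)&=\phi(y,x_n)+\phi(x_n,y_{n-1}).
\end{aligned}$$

By (A2), the number $\theta=\lambda^*L/\alpha<1/2$ satisfies

$$\lambda_n\Delta_n\le\alpha\theta\, d_n\|x_{n+1}-y_n\|. \tag{3}$$

**Lemma 3.1** *Assume (A4), and consider (2) with arbitrary positive stepsizes. If (3) holds for some $n\ge1$ and $\theta>0$, then $\|x_{n+1}-y_n\|\le\theta d_n$ and*

$$\Phi_{n+1}(y)+\frac\alpha2(1-4\theta^2)\,d_n^2\le\Phi_n(y)+2\lambda_nf(y_n,y),\qquad\forall y\in C. \tag{4}$$

**Proof** Both $x_{n+1}$ and $y_n$ are proximal steps from $x_n$ with stepsize $\lambda_n$. Lemma 2.1 gives

$$\begin{aligned}
\phi(y,x_{n+1})+\phi(x_{n+1},x_n)&\le\phi(y,x_n)+2\lambda_n\big(f(y_n,y)-f(y_n,x_{n+1})\big),\\
\phi(x_{n+1},y_n)+\phi(y_n,x_n)&\le\phi(x_{n+1},x_n)+2\lambda_n\big(f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)\big).
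\end{aligned}$$

Adding these and using (3), we get

$$\Phi_{n+1}(y)+\phi(y_n,x_n)\le\phi(y,x_n)+2\lambda_nf(y_n,y)+2\alpha\theta d_n\|x_{n+1}-y_n\|. \tag{5}$$

Take $y=y_n$ in (5). By (1),

$$2\alpha\|x_{n+1}-y_n\|^2\le\Phi_{n+1}(y_n)\le2\alpha\theta d_n\|x_{n+1}-y_n\|,$$

so $\|x_{n+1}-y_n\|\le\theta d_n$. The last term of (5) is therefore at most $2\alpha\theta^2d_n^2$. To obtain (4), add $\phi(x_n,y_{n-1})$ to both sides of (5) and note that

$$\phi(y_n,x_n)+\phi(x_n,y_{n-1})\ge\alpha\big(\|y_n-x_n\|^2+\|x_n-y_{n-1}\|^2\big)\ge\frac\alpha2d_n^2 .\qquad\square$$

**Theorem 3.1** *Let Condition A hold, and let $\{x_n\}$, $\{y_n\}$ be produced by Algorithm 3.1.*

*(a) Both sequences are bounded, $\|x_n-y_n\|\to0$, and $\{\phi(x^*,x_n)\}$ converges for each $x^*\in EP(f,C)$. Every weak cluster point of $\{x_n\}$ lies in $EP(f,C)$.*

*(b) If, in addition, the solution is unique or $J$ is weakly sequentially continuous on $C$, then both sequences converge weakly to the same solution.*

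**Proof** (a) Let $x^*\in EP(f,C)$. Then $f(y_n,x^*)\le0$ by (A1). By (4), the nonnegative sequence $\{\Phi_n(x^*)\}$ is nonincreasing and $d_n\to0$. In particular, $\{x_n\}$ is bounded, by (1). Since $\|x_{n+1}-y_n\|\le\theta d_n$, the differences $x_{n+1}-y_n$, $x_n-y_n$ and $x_{n+1}-x_n$ all tend to zero in norm. Uniform continuity of $\phi$ on bounded sets now gives

$$\phi(x_n,y_{n-1})\to0\qquad\text{and}\qquad\Phi_{n+1}(y)-\Phi_n(y)\to0,\quad\forall y\in C.$$

The first limit shows that $\{\phi(x^*,x_n)\}$ converges. The second, together with (4) and $\lambda_n\ge\lambda_*$, shows that $\liminf_n f(y_n,y)\ge0$. If $x_{n_k}\rightharpoonup u$, then $u\in C$ and $y_{n_k}\rightharpoonup u$. So (A3) gives $f(u,y)\ge0$ for every $y\in C$.

(b) By (a) and reflexivity, it suffices to show that any two weak cluster points $u,v$ of $\{x_n\}$ coincide. This is clear if the solution is unique. Otherwise we use Opial's argument [14], as in [11]. By (a), the sequence

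$$2\langle u-v,Jx_n\rangle=\phi(v,x_n)-\phi(u,x_n)+\|u\|^2-\|v\|^2$$

converges. Its limits along the two subsequences are $2\langle u-v,Ju\rangle$ and $2\langle u-v,Jv\rangle$. Hence $\phi(u,v)+\phi(v,u)=2\langle u-v,Ju-Jv\rangle=0$, and $u=v$ by (1). $\square$

This completes the main proof. Part (b) covers Hilbert spaces and finite-dimensional $E$. In $\ell^p$ with $1<p<2$, however, the normalized mapping $J$ is not weakly sequentially continuous, so we add a supplement.

A *gauge* is a continuous, strictly increasing, unbounded function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Its duality mapping is $J_\omega x=\omega(\|x\|)Jx/\|x\|$, with $J_\omega0=0$. This is the derivative of the strictly convex function $x\mapsto\int_0^{\|x\|}\omega$, so it is strictly monotone. In $\ell^p$, the gauge $t^{p-1}$ gives $J_\omega x=(|x_i|^{p-1}\operatorname{sgn}x_i)_i$. This mapping is weakly sequentially continuous, because weak convergence of bounded sequences in $\ell^p$ and in its dual is coordinatewise convergence.

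**Proposition 3.1** *Let Condition A hold, and let $J_\omega$ be weakly sequentially continuous on $C$ for some gauge $\omega$. Then both sequences of Algorithm 3.1 converge weakly to the same solution. This applies to $E=\ell^p$, $1<p\le2$.*

**Proof** Take subsequences of $\{x_n\}$ converging weakly to $u$ and $v$. We may assume that their norms converge to $r$ and $s$, respectively, with $r\ge s$. If $s=0$, then $v=0$ is a solution. The convergent sequence $\phi(0,x_n)=\|x_n\|^2$ then tends to $0$, and $u=v$.

Let $s>0$. Along the two subsequences, $Jx_n$ converges weakly to $\sigma=rJ_\omega u/\omega(r)$ and $\tau=sJ_\omega v/\omega(s)$. Since $\phi(u,x_n)$ and $\phi(v,x_n)$ converge,

$$\langle u,\sigma-\tau\rangle=\langle v,\sigma-\tau\rangle=\kappa:=\tfrac12(r^2-s^2). \tag{6}$$

Put $D=\|\sigma\|-\|\tau\|$. As $\langle u,\sigma\rangle=\|u\|\|\sigma\|$ and $\langle v,\tau\rangle=\|v\|\|\tau\|$, relation (6) gives $\|u\|D\le\kappa\le\|v\|D$. If $r>s$, it follows that $D>0$ and $\|u\|\le\|v\|\le s$. Then

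$$D=r\frac{\omega(\|u\|)}{\omega(r)}-s\frac{\omega(\|v\|)}{\omega(s)}\le(r-s)\frac{\omega(\|v\|)}{\omega(s)}\le r-s,$$

which leads to the contradiction $\kappa\le s(r-s)<\kappa$. So $r=s$, and (6) gives $\langle u-v,J_\omega u-J_\omega v\rangle=0$. Hence $u=v$. $\square$

## 4 The extragradient-like algorithms without prior constant

The other two algorithms of [8] run the iteration (2) with stepsizes that do not involve $L$. Since $\Phi_n$ contains no stepsize, Lemma 3.1 applies once (3) is checked for large $n$.

**Theorem 4.1** *Assume (A2) and (A4), and let $x^\dagger\in EP(f,C)$. Suppose that, for some $\gamma>0$ and all $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$. If $\lambda_n>0$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then both sequences in (2) converge in norm to $x^\dagger$.*

**Proof** For large $n$, (3) holds with $\theta=1/4$, and (4) gives

$$\Phi_{n+1}(x^\dagger)+\frac{3\alpha}8d_n^2+2\gamma\lambda_n\|y_n-x^\dagger\|^2\le\Phi_n(x^\dagger).$$

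Summing, we find that $d_n\to0$ and that $y_{n_k}\to x^\dagger$ for some subsequence. Lemma 3.1 gives $x_{n_k+1}\to x^\dagger$, so $\Phi_{n_k+1}(x^\dagger)\to0$. Being eventually monotone, $\Phi_n(x^\dagger)$ tends to $0$. Now apply (1). $\square$

This is the conclusion of [8, Theorem 4.1], which is not affected by the error. We assume the existence of $x^\dagger$ directly, whereas [8] imposes a hemicontinuity condition for that purpose.

For the adaptive rule, take $y_{-1}\in C$ (which defines $d_0$ and $\Delta_0$), $\lambda_0>0$ and $\mu>0$, and set

$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu d_n\|x_{n+1}-y_n\|/\Delta_n\}&\text{if }\Delta_n>0,\\ \lambda_n&\text{otherwise.}\end{cases} \tag{7}$$

**Theorem 4.2** *Let Condition A hold and $0<\mu<\alpha/2$. Then the sequences given by (2) and (7) satisfy Theorem 3.1(a). If, in addition, the solution is unique or some $J_\omega$ is weakly sequentially continuous on $C$, they converge weakly to the same solution.*

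**Proof** The sequence $\{\lambda_n\}$ is nonincreasing and, by (A2), bounded below by $\min\{\lambda_0,\mu/L\}$. So $\lambda_n/\lambda_{n+1}\to1$. Fix $\theta\in(\mu/\alpha,1/2)$. Since $\lambda_{n+1}\Delta_n\le\mu d_n\|x_{n+1}-y_n\|$, inequality (3) holds for large $n$. The proofs in Sect. 3 use the stepsizes only through (3) and a positive lower bound, so they apply to a tail of the sequences. $\square$

## 5 A counterexample

The space $L^{4/3}[0,1]$, with its usual norm, is 2-uniformly convex and uniformly smooth [18]. We show that Condition A alone does not give weak convergence there.

**Theorem 5.1** *Let $C=E=L^{4/3}[0,1]$. There are a convex Lipschitz function $g:E\to\mathbb R$ and a point $x_0\in E$ with the following properties.*

*(a) The bifunction $f(x,y)=g(y)-g(x)$ satisfies (A0)–(A5), with (A2) valid for every $L>0$.*

*(b) For $\lambda_n\equiv1$ and any $y_0$, the iteration (2) has $x_{n+1}\ne x_n$ for all $n$, and neither $\{x_n\}$ nor $\{y_n\}$ converges weakly.*

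*Consequently, Theorems 3.1 and 4.2 of [8] are false as stated.*

We first build a proximal sequence in $\ell^2$ that visits every coordinate axis, and then move it to $L^{4/3}$. Proximal sequences without a norm limit go back to Güler [7], and paths through successive coordinate planes appear in [6, 10]. See [2] for a recent simplified construction. Fitting a convex function to a prescribed path is in the spirit of [5]. The version needed here has a short direct proof.

We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $\ell^2$, and $e_1,e_2,\dots$ for its standard basis.

**Lemma 5.1** *There are a convex Lipschitz function $\psi:\ell^2\to[0,\infty)$ with $\psi(0)=0$ and a sequence $\{w_n\}$ such that*

$$0\ne w_n-w_{n+1}\in\partial\psi(w_{n+1}),\qquad\forall n\ge0. \tag{8}$$

*Moreover, $\{w_n\}$ has a subsequence $w_{n_m}=\rho_me_m$, $m\ge1$, with $\rho_m\to\rho>0$.*

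**Proof** *Step 1: a polygonal path.* For each $m\ge1$, divide the quarter circle $\{\cos t\,e_m+\sin t\,e_{m+1}:0\le t\le\pi/2\}$ into $2^m$ equal arcs. List all their endpoints in order, without repetition, as $v_0=e_1,v_1,v_2,\dots$. Let $h_k\in(0,\pi/4]$ be the angle between $v_k$ and $v_{k+1}$. Since $\sum h_k^2<\infty$, the numbers

$$r_0=1,\qquad r_{k+1}=r_k\cos^2h_k$$

decrease strictly to some $\rho>0$. Put $z_k=r_kv_k$ and $a_k=z_k-z_{k+1}$. Then $|z_k|\le1$, $0<|a_k|\le2$ and $z_k\rightharpoonup0$. We claim that for each $k$ there is $\delta_k>0$ with

$$(z_j-z_{k+1},a_k)\le-\delta_k,\qquad\forall j\ge k+2. \tag{9}$$

Write $v_{k+1}=\cos t\,e_m+\sin t\,e_{m+1}$ with $0<t\le\pi/2$, and let $b=\sin t\,e_m-\cos t\,e_{m+1}$. Then $b\perp v_{k+1}$ and $v_k=\cos h_k\,v_{k+1}+\sin h_k\,b$. Hence

$$a_k=\beta v_{k+1}+r_k\sin h_k\,b,\qquad\text{where }\beta=r_k\cos h_k-r_{k+1}>0.$$

For $j\ge k+2$ we have $(v_j,b)\le0$. Indeed, if $v_j$ is on the same quarter circle, at angle $t'>t$, this product is $\sin(t-t')$. If it is on a later one, its $m$th coordinate is zero and its $(m+1)$th is nonnegative. Thus

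$$(z_j-z_{k+1},a_k)\le\beta(r_j-r_{k+1})\le-\beta(r_{k+1}-r_{k+2}),$$

which proves (9).

*Step 2: the function.* Choose positive integers $N_k$ so that the numbers $c_k=1/N_k$ satisfy

$$8c_{k+1}\le c_k\min\{1,\delta_k,|a_k|^2\}.$$

Define

$$\varepsilon_k=\sum_{j\ge k}c_j|a_j|^2,\qquad\psi_k(z)=\varepsilon_{k+1}+c_k(z-z_{k+1},a_k),\qquad\psi=\sup_k\psi_k .$$

Note that $\varepsilon_{k+1}\le8c_{k+1}\le c_k\delta_k$. For all $j$ and $k$,

$$\psi_k(z_j)\le\varepsilon_j,\quad\text{with equality for }j\in\{k,k+1\}. \tag{10}$$

The equalities follow from the definitions. For $j\ge k+2$, (9) gives $\psi_k(z_j)\le\varepsilon_{k+1}-c_k\delta_k\le0$. For $j<k$,

$$\psi_k(z_j)=\varepsilon_k+c_k(z_j-z_k,a_k)\le\varepsilon_k+4c_k\le\varepsilon_k+c_{k-1}|a_{k-1}|^2=\varepsilon_{k-1}\le\varepsilon_j .$$

Each $\psi_k$ is affine and 2-Lipschitz, and $\psi_k\to0$ pointwise. So $\psi$ is finite, convex, 2-Lipschitz and nonnegative. Also $\psi_k(0)=\lim_j\psi_k(z_j)\le0$, so $\psi(0)=0$.

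By (10), $\psi_j$ dominates every $\psi_k$ at both ends of the segment $[z_j,z_{j+1}]$, hence on all of it. Therefore $c_ja_j\in\partial\psi(z)$ at every point $z$ of this segment.

*Step 3: the sequence.* Divide each segment $[z_j,z_{j+1}]$ into $N_j$ equal parts, and list the endpoints in order as $w_0=z_0,w_1,\dots$. Consecutive points on the $j$th segment satisfy $w_n-w_{n+1}=c_ja_j$, so (8) holds. Every $z_k$ occurs among the $w_n$, and every $e_m$ among the $v_k$. This gives the required subsequence. $\square$

**Proof of Theorem 5.1** We use the classical device of embedding $\ell^2$ isometrically in $L^4$ by matching Gaussian moments. The third moments are left free, and we make them alternate.

Let $\xi_1,\xi_2,\dots$ be independent random variables on $[0,1]$ such that $(-1)^i\xi_i$ takes the values $-1,0,2$ with probabilities $\frac13,\frac12,\frac16$. Then

$$\int\xi_i=0,\qquad\int\xi_i^2=1,\qquad\int\xi_i^3=(-1)^i,\qquad\int\xi_i^4=3 .$$

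For finitely many real numbers $t_i$, independence gives

$$\int\Big(\sum_it_i\xi_i\Big)^4=3\sum_it_i^4+6\sum_{i<j}t_i^2t_j^2=3\Big(\sum_it_i^2\Big)^2 .$$

So $Te_i=3^{-1/4}\xi_i$ defines a linear isometry $T:\ell^2\to L^4=E^*$. Define $R:E\to\ell^2$ by $(Rx,w)=\langle x,Tw\rangle$ for all $w\in\ell^2$. Then $\|R\|\le1$. With $\psi$ and $w_n$ from Lemma 5.1, set

$$g=\psi\circ R,\qquad x_n=\frac{(Tw_n)^3}{|w_n|^2}.$$

Here $w_n\neq0$, since it is a convex combination of nonzero vectors with nonnegative coordinates.

(a) The function $g$ is convex and Lipschitz, hence weakly lower semicontinuous and everywhere subdifferentiable. It attains its minimum at $0$. This gives (A3)–(A5). Conditions (A0) and (A1) are immediate, and the left side of (A2) is identically zero.

(b) We have $\|x_n\|_{4/3}=|w_n|=\|Tw_n\|_4$ and $\langle x_n,Tw_n\rangle=|w_n|^2$. Therefore $Jx_n=Tw_n$. The same identities give $|Rx_n|\le|w_n|$ and $(Rx_n,w_n)=|w_n|^2$, which force $Rx_n=w_n$. In particular, $x_{n+1}\ne x_n$.

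For every $y\in E$, inclusion (8) yields

$$g(y)-g(x_{n+1})\ge(Ry-Rx_{n+1},w_n-w_{n+1})=\langle y-x_{n+1},Jx_n-Jx_{n+1}\rangle,$$

while convexity of $\phi(\cdot,x_n)$ yields

$$\tfrac12\phi(y,x_n)-\tfrac12\phi(x_{n+1},x_n)\ge\langle y-x_{n+1},Jx_{n+1}-Jx_n\rangle .$$

Their sum shows that $x_{n+1}=\operatorname{prox}^\phi_g(x_n)$. Since $f(y_n,\cdot)$ differs from $g$ by a constant, $\{x_n\}$ is the sequence generated by (2) with $\lambda_n\equiv1$, and $y_n=x_{n+1}$ for $n\ge1$. Finally,

$$\int_0^1x_{n_m}=3^{-3/4}\rho_m\int_0^1\xi_m^3=(-1)^m\,3^{-3/4}\rho_m .$$

As $\rho_m\to\rho>0$, these numbers have no limit. Integration is a continuous linear functional on $E$, so neither sequence converges weakly.

To refute [8, Theorem 3.1], take $L<(\sqrt2-1)\alpha$, which makes $\lambda_n\equiv1$ admissible there. To refute [8, Theorem 4.2], note that $\Delta_n\equiv0$, so rule (7) with $\lambda_0=1$ also gives $\lambda_n\equiv1$. The stopping criterion is never met in either case. $\square$

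**Remark 5.1** The example exhibits the faulty step of [8] directly. The constant function $\mathbf 1$ is a solution, because $R\mathbf 1=0$. The sequence $\phi(\mathbf 1,x_n)=1+|w_n|^2$ converges, but $\phi(x_n,\mathbf 1)=1+|w_n|^2-2\int_0^1x_n$ does not.

## 6 Conclusions and open questions

Inequality (5), used once at $y=y_n$ and once at a general point, gives a single descent estimate for all three algorithms of [8]. Under Condition A, the prior-constant and adaptive methods have bounded iterates whose weak cluster points are solutions, with $1/2$ in place of the constant $\sqrt2-1$. They converge weakly if the solution is unique or some duality mapping is weakly sequentially continuous. Without an additional assumption they can fail to converge weakly, even for unconstrained convex minimization.

The counterexample uses the fact that the dual exponent is $4$. We have not determined whether the same failure occurs in every $L^p[0,1]$ with $1<p<2$, nor characterized the spaces in which Condition A alone suffices.
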